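# On compact convex sets and families of copulas bi-Hölder homeomorphic to the Hilbert cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keller's theorem identifies every infinite-dimensional compact convex set $K\subset\ell_2$ with the Hilbert cube, but gives no modulus of continuity. We prove that if the Kolmogorov widths $w_n$ of $K$ decay at least polynomially, then $K$ is bi-Hölder homeomorphic to the cube with weights $w_n$. Two such sets are bi-Hölder homeomorphic if and only if the logarithms of their widths are comparable. Let $\mathcal H$ be the cube with weights $1/n$. For every compact convex $K\subset\ell_2$, we show that $K\times\mathcal H$ is bi-Hölder homeomorphic to $\mathcal H$ exactly when the metric entropy of $K$ grows at most polynomially. We also prove a bi-Hölder unknotting theorem for those $Z$-sets of $\mathcal H$ that can be avoided with polynomial bounds. Consequently, the copulas and quasi-copulas of every dimension, the bivariate extreme-value copulas and the Wasserstein spaces over cubes are all bi-Hölder homeomorphic to $\mathcal H$, and the copulas form a face of the quasi-copulas in bi-Hölder coordinates.

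*MSC 2020:* 57N20, 52A07, 41A46, 62H05.

*Keywords:* Hilbert cube, Hölder homeomorphism, Kolmogorov width, $Z$-set, copula.

## 1. Introduction

Keller [9] proved that all infinite-dimensional compact convex subsets of $\ell_2$ are homeomorphic to the Hilbert cube, and Klee [10] extended this to normed spaces. Anderson's unknotting theorem [1] adds that a $Z$-set has only one possible position in the cube. These theorems have recently entered copula theory. Liu and Yang [12] identified the family of all copulas as a Hilbert cube. Durante, Fernández Sánchez and Trutschnig [5] showed that many subfamilies of copulas and quasi-copulas are Hilbert cubes lying in the ambient family as a face; see also [19].

The motivation in [5] is to compare the sizes of these families. Homeomorphisms alone cannot do this, because they may distort distances arbitrarily. We therefore ask which of the identifications survive if the maps and their inverses must be Hölder continuous, and which notion of size decides the matter.

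Earlier work gives partial information. Väisälä [20] and Hohti [7] studied the cubes $\mathcal H_s=[-1,1]^{\mathbb N}$ with metric $\sup_n s_n|x_n-y_n|$ and determined when they are Lipschitz homogeneous. Kloeckner [11] obtained bi-Lipschitz invariants that separate many Hilbert cubes, and also Wasserstein spaces over manifolds of different dimensions. Medina [13] constructed Hölder retractions onto sufficiently flat compact convex sets. Particular convex sets are related by explicit formulas such as the Mazur map [2]. We are not aware of an earlier Hölder version of Keller's or Anderson's theorem.

We prove three general results. The first concerns infinite-dimensional compact convex sets $K\subset\ell_2$ whose Kolmogorov widths satisfy $w_n(K)=O(n^{-\beta})$ for some $\beta>0$. Every such set is bi-Hölder homeomorphic to $\mathcal H_{w(K)}$, whatever its facial structure, and the decay assumption is necessary for this conclusion (Theorem 3.5). Within this class, the order of magnitude of $\log(1/w_n(K))$ is a complete invariant (Corollary 3.6).

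The second result needs no assumption on widths. With $\mathcal H=\mathcal H_{(1/n)}$, a compact convex set $K\subset\ell_2$ has at most polynomial metric entropy if and only if $K\times\mathcal H$ is bi-Hölder homeomorphic to $\mathcal H$ (Theorem 3.8).

The third result is an unknotting theorem. We introduce Hölder $Z$-sets and show that every bi-Hölder homeomorphism between two of them extends to one of $\mathcal H$ (Theorem 4.6). This fails for ordinary $Z$-sets. We deduce a necessary and sufficient condition for a chain of compacta to be a chain of faces in bi-Hölder coordinates (Theorem 4.7), which is the quantitative form of the main tool of [5].

One consequence is that dimension is invisible to Hölder maps. The $d$-dimensional quasi-copulas are bi-Hölder homeomorphic to the bivariate extreme-value copulas for every $d\ge2$. The same is true of the Wasserstein spaces over $[0,1]^d$, although these are pairwise distinct in the Lipschitz category.

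Section 2 fixes notation and compares the cubes $\mathcal H_s$. Section 3 treats compact convex sets and Section 4 treats $Z$-sets. Section 5 contains the applications.

## 2. Notation and preliminaries

We write $I=[-1,1]$. The norm of a Euclidean space or of $\ell_2$ is $|\cdot|$, its closed unit ball is $B$, and $|\cdot|_\infty$ is the maximum norm. The Hausdorff distance is $d_H$. Compact spaces are assumed nonempty. Products of subsets of Euclidean or Hilbert spaces carry the Euclidean metric unless stated otherwise; other products carry the maximum metric. We write $\operatorname{poly}(a_1,\dots,a_j)$ for a quantity bounded by $(2+a_1+\dots+a_j)^c$, where $c$ is an absolute constant. In particular, $c$ does not depend on any dimension.

A bijection is *bi-Hölder* if it and its inverse are Hölder continuous with some positive exponent. We write $X\approx Y$ if there is such a bijection between the compact metric spaces $X$ and $Y$. A bijection is *$L$-bi-Lipschitz* if it and its inverse are $L$-Lipschitz.

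Let $N(X,\varepsilon)$ be the least number of closed $\varepsilon$-balls covering $X$. We say that $X$ has *polynomial entropy* if $\log N(X,\varepsilon)\le\varepsilon^{-b}$ for some $b$ and all small $\varepsilon$. We call $X$ *rich* if $\log N(X,\varepsilon)\ge\varepsilon^{-a}$ for some $a>0$ and all small $\varepsilon$. Both properties are invariant under $\approx$, and a space with a rich subspace is rich.

A *weight* is a non-increasing positive sequence $s$ tending to $0$. It is *polynomial* if $s_n=O(n^{-\beta})$ for some $\beta>0$. We write $s\sim t$ if, for some $\alpha\in(0,1]$, both $s_n\le t_n^\alpha$ and $t_n\le s_n^\alpha$ hold for all large $n$. Put
$$\mathcal H_s=(I^{\mathbb N},\rho_s),\qquad \rho_s(x,y)=\sup_n s_n|x_n-y_n|.$$
For $s_n=1/n$ we write $\mathcal H$ and $\rho$.

The *widths* of a compact set $K\subset\ell_2$ are
$$w_n(K)=\inf_V\ \sup_{x\in K}\operatorname{dist}(x,V),\qquad n\ge1,$$
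where $V$ ranges over the affine subspaces of dimension $n-1$. If $K$ is infinite-dimensional, they form a weight $w(K)$.

We will use two tests for Hölder continuity.

**Lemma 2.1.** *Let $h:X\to Y$ be a map between bounded metric spaces and let $c\ge1$. Each of the following conditions implies that $h$ is Hölder.*

*(i) For some $\varepsilon_1\in(0,1)$ and $p>1$, with $\varepsilon_{k+1}=\varepsilon_k^p$, the inequality $d(x,y)\le\varepsilon_{k+1}$ implies $d(hx,hy)\le c\varepsilon_k$ for every $k$.*

*(ii) For some $\alpha>0$ and all $k\ge1$, $d(hx,hy)\le c\,(2^{ck}d(x,y)^\alpha+2^{-k})$.*

*Proof.* Only small distances matter. In (i), if $\varepsilon_{k+2}<d(x,y)\le\varepsilon_{k+1}$, then $\varepsilon_k\le d(x,y)^{1/p^2}$. In (ii), choose $2^{-k}$ comparable to $d(x,y)^{\alpha/(c+1)}$. ∎

**Lemma 2.2.** *We have $\mathcal H_s\approx\mathcal H_t$ if and only if $s\sim t$. If $s$ is polynomial, then $\mathcal H_s$ has polynomial entropy, and it is rich if and only if $s\sim(1/n)$.*

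*Proof.* If $t_n\le cs_n^\alpha$ for all $n$, then $\rho_t\le2c\rho_s^\alpha$. Thus $s\sim t$ makes the identity bi-Hölder.

Conversely, let $f:\mathcal H_s\to\mathcal H_t$ be bi-Hölder. By the Borsuk–Ulam theorem there is $x\in\partial I^n\times\{0\}$ such that $f(x)$ and $f(-x)$ have the same first $n-1$ coordinates. Then $\rho_s(x,-x)\ge2s_n$ and $\rho_t(f(x),f(-x))\le2t_n$. Hence $s_n\le ct_n^\alpha$ for some $c,\alpha>0$, and $s\sim t$ follows by symmetry.

Finally, let $n(\varepsilon)=\#\{n:s_n>\varepsilon\}$. The vertices of $I^{n(\varepsilon)}$ and a grid in this cube give
$$n(\varepsilon)\log2\le\log N(\mathcal H_s,\varepsilon)\le n(\varepsilon)\log(1+2s_1/\varepsilon).$$
The remaining assertions follow. ∎

The next proof is a continuous form of the Fourier argument of Mendel and Naor [14] for the metric cotype of Hilbert space.

**Lemma 2.3.** *If $\mathcal H_s$ is bi-Hölder homeomorphic to a subset of $\ell_2$, then $s$ is polynomial.*

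*Proof.* Let $f$ be such a homeomorphism, with exponent $\alpha$ in both directions. On $(\mathbb R/2\pi\mathbb Z)^n$ put
$$F(x)=f(\cos x_1,\sin x_1,\dots,\cos x_n,\sin x_n,0,0,\dots).$$
Parseval's identity gives
$$\Delta(v):=\mathbb E_x|F(x+v)-F(x)|^2=\sum_{k\in\mathbb Z^n}2(1-\cos\langle k,v\rangle)\,|\hat F(k)|^2.$$
Suppose $k$ has $\nu$ nonzero entries. The mean of its multiplier over $v\in\{\pi e_1,\dots,\pi e_n\}$ is at most $4\nu/n$. Since $|\sin t/t|\le1-\frac1{7n}$ for $|t|\ge n^{-1/2}$, its mean over $v\in n^{-1/2}I^n$ is at least $2\big(1-(1-\frac1{7n})^\nu\big)\ge\frac{\nu}{7n}$. Therefore
$$\min_j\Delta(\pi e_j)\le28\max_{|v|_\infty\le n^{-1/2}}\Delta(v).$$
A shift by $\pi e_j$ moves the argument of $f$ by at least $s_{2n}$. A shift by $v$ with $|v|_\infty\le n^{-1/2}$ moves it by at most $s_1n^{-1/2}$. Hence $s_{2n}^{1/\alpha}=O(n^{-\alpha/2})$. ∎

## 3. Compact convex sets

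We approximate $K$ by finite-dimensional convex bodies and turn the maps between consecutive bodies into projections of products. The scheme is modelled on Brown's approximation theorem for inverse limits [4]. To obtain Hölder maps we need bounds that are polynomial in the dimension. We then use doubly exponential scales, so that the cost of each step dominates that of all earlier steps together.

### 3.1. Finite-dimensional convex bodies

Let $D,E\subset\mathbb R^n$ be convex bodies with $0$ in their interiors and with gauges $p_D,p_E$. The *radial map*
$$\sigma_{D,E}(x)=\frac{p_D(x)}{p_E(x)}\,x,\qquad\sigma_{D,E}(0)=0,$$
maps $D$ onto $E$ and has inverse $\sigma_{E,D}$.

**Lemma 3.1.** *Let $D$ and $E$ range over the convex bodies between $rB$ and $RB$, and let $x\in RB$. Then $\sigma_{D,E}(x)$ is $\operatorname{poly}(R,1/r)$-Lipschitz in each of $x,D,E$, and $|\sigma_{D,E}(x)-x|\le R\,d_H(D,E)/r$.*

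*Proof.* The gauges are $1/r$-Lipschitz and lie between $|x|/R$ and $|x|/r$. So $q=p_D/p_E\le R/r$, and for $x,y\ne0$,
$$|q(x)-q(y)|\le\frac{|p_D(x)-p_D(y)|+q(y)|p_E(x)-p_E(y)|}{p_E(x)}\le\frac{2R^2}{r^2}\,\frac{|x-y|}{|x|}.$$
Since $q(x)x-q(y)y=q(y)(x-y)+(q(x)-q(y))x$, the map is $3R^2/r^2$-Lipschitz in $x$.

If two of the bodies have Hausdorff distance $\delta$, each is contained in $1+\delta/r$ times the other. The ratio of their gauges therefore differs from $1$ by at most $\delta/r$. This gives the other assertions. ∎

**Lemma 3.2.** *Let $Y$ be a Euclidean space or $\ell_2$, and let $X\subset Y$. Let $S\subset Y\times\mathbb R^m$ be closed and convex. Suppose that the sections $S_x=\{y:(x,y)\in S\}$ lie in $RB$ and are nonempty for all $x\in X+rB$. Then there is a $\operatorname{poly}(m,R,1/r)$-bi-Lipschitz map*
$$\{(x,y):x\in X,\ y\in S_x+rB\}\longrightarrow X\times I^m$$
*that preserves the first coordinate.*

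*Proof.* We may assume $m\ge1$. Let $x\ne x'$ lie in $X$ and let $y\in S_x$. Put $x''=x'+r(x'-x)/|x'-x|$ and choose $y''\in S_{x''}$. Then $x'=(1-\lambda)x+\lambda x''$ with $0<\lambda\le\min\{1,|x-x'|/r\}$, and $(1-\lambda)y+\lambda y''\in S_{x'}$. Thus $x\mapsto S_x$ is $2R/r$-Lipschitz on $X$.

The Steiner point of a compact convex set in $\mathbb R^m$ with support function $h$ is $m\int h(u)u\,du$, where $du$ is normalized measure on the unit sphere. It belongs to the set [18], and the formula shows that it is $m$-Lipschitz for $d_H$. Let $c(x)$ be the Steiner point of $S_x$ and put $G(x)=S_x-c(x)+rB$. Then $rB\subset G(x)\subset(2R+r)B$, while $B\subset I^m\subset\sqrt m\,B$. By Lemma 3.1, the map
$$(x,y)\mapsto\big(x,\sigma_{G(x),I^m}(y-c(x))\big)$$
and its inverse $(x,v)\mapsto(x,c(x)+\sigma_{I^m,G(x)}(v))$ satisfy the required bounds. ∎

**Lemma 3.3.** *Let $D\subset\mathbb R^{n+m}$ and $E\subset\mathbb R^n$ be convex bodies of diameter at most $2$, containing balls of radii $r'\le1$ and $r\le1$, respectively. Let $T:\mathbb R^{n+m}\to\mathbb R^n$ be affine and $2$-Lipschitz, and suppose $d_H(TD,E)\le\theta$, where $0<\theta\le r/2$. Then there is a $\operatorname{poly}(m,1/r',1/\theta)$-bi-Lipschitz map $\Phi=(\Phi',\Phi''):D\to E\times I^m$ with*
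$$|\Phi'(z)-Tz|\le14\theta/r\qquad(z\in D).$$

*Proof.* Let $e$ be the centre of the ball in $E$. Comparing support functions shows that $TD\supset e+\frac r2B$. Since $\operatorname{diam}D\le2$, the $n$ singular values of the linear part $T_0$ of $T$ lie in $[r/2,2]$.

Let $z_0$ be the centre of the ball in $D$, and let $Q$ be the orthogonal projection onto $\ker T_0\cong\mathbb R^m$. The affine map $z\mapsto(T_0(z-z_0),Q(z-z_0))$ is $2/r$-bi-Lipschitz. It takes $D$ onto a body $D_1$ with $r_1B\subset D_1\subset4B$, where $r_1=rr'/2$. The projection of $D_1$ to $\mathbb R^n$ is $X=TD-Tz_0$.

Put $S=(1+\theta)D_1\supset D_1+\theta r_1B$ and
$$D_2=\{(x,y):x\in X,\ y\in S_x+\theta r_1B\}.$$
This is a convex body with $D_1\subset D_2\subset(1+2\theta)D_1$. Hence the radial map $D_1\to D_2$ moves points by at most $8\theta$. Lemma 3.2 maps $D_2$ onto $X\times I^m$ without changing $x$.

Finally, translate $X$ back to $TD$ and apply the radial map $TD\to E$ with centre $e$. Both bodies lie between $e+\frac r2B$ and $e+3B$, so this last map moves points by at most $6\theta/r$. Let $\Phi$ be the composition of all these maps. ∎

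### 3.2. Sets with polynomial widths

The next lemma supplies approximating bodies that are not too thin. The use of a simplex of maximal volume is a classical device for comparing widths; cf. [15].

**Lemma 3.4.** *Let $K\subset\ell_2$ be compact and convex with $\operatorname{diam}K\le1$. Let $\varepsilon>0$ satisfy $w_{n+1}(K)\le\varepsilon<w_n(K)$. Then there are an $n$-dimensional affine subspace $V$ and a $2$-Lipschitz affine map $\Lambda:\ell_2\to V$ such that $|\Lambda x-x|\le3\varepsilon$ on $K$ and $\Lambda K$ contains a ball of $V$ of radius $\varepsilon^2/(n+1)$.*

*Proof.* Choose an $n$-simplex in $K$ of maximal volume. Each vertex is a point of $K$ farthest from the affine hull of the other vertices, so all heights are at least $w_n(K)>\varepsilon$. Let $x_0$ be the barycentre of the simplex and $F$ its direction space. Then $K\supset x_0+\frac{\varepsilon}{n+1}(B\cap F)$.

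Choose an $n$-dimensional affine subspace $V$ within $2\varepsilon$ of every point of $K$. Let $P$ be the orthogonal projection onto $V$ and $P_0$ its linear part. By polar decomposition, $P_0|_F=US$, where $S$ is positive semidefinite on $F$ and $U$ is an isometry of $F$ onto the direction space of $V$. With $P_F$ the orthogonal projection onto $F$, set
$$\Lambda x=Px+\varepsilon UP_F(x-x_0).$$
Since $\varepsilon<1$, this map is $2$-Lipschitz, and it moves points of $K$ by at most $3\varepsilon$. On $F$ its linear part is $U(S+\varepsilon\,\mathrm{id})$, whose singular values are at least $\varepsilon$. ∎

**Theorem 3.5.** *Let $K\subset\ell_2$ be an infinite-dimensional compact convex set. Then $K\approx\mathcal H_{w(K)}$ if and only if $w_n(K)=O(n^{-\beta})$ for some $\beta>0$. In that case the Hölder exponents can be chosen to depend only on $\beta$.*

*Proof.* Necessity follows from Lemma 2.3. For sufficiency, assume $\operatorname{diam}K\le1$ and write $w=w(K)$, so that $w_1\le1$.

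*Step 1: the approximating bodies.* Put $c_0=1+1/\beta$ and $\varepsilon_{k+1}=\varepsilon_k^p$, where $p\ge c_0+3$ will be chosen below. Let $n_k=\#\{n:w_n>\varepsilon_k\}$. Fix $\varepsilon_1\le1/100$ so small that $1\le n_k\le\varepsilon_k^{-c_0}-1$ for all $k$. Lemma 3.4 gives maps $\Lambda_k:\ell_2\to V_k$. The bodies $D_k=\Lambda_kK$ have dimension $n_k$ and diameter at most $2$, and they contain balls of radius $r_k=\varepsilon_k^{c_0+2}$.

For $x\in K$ we have
$$|\Lambda_k\Lambda_{k+1}x-\Lambda_kx|\le6\varepsilon_{k+1}\le r_k/2.$$
So Lemma 3.3 applies with $T=\Lambda_k|_{V_{k+1}}$ and $\theta=6\varepsilon_{k+1}$. It gives $\varepsilon_{k+1}^{-c}$-bi-Lipschitz maps
$$\Phi_k=(\Phi_k',\Phi_k''):D_{k+1}\to D_k\times I^{n_{k+1}-n_k}$$
such that
$$|\Phi_k'\Lambda_{k+1}x-\Lambda_kx|\le90\,\varepsilon_{k+1}/r_k\le\varepsilon_{k+1}\varepsilon_k^{-c}\qquad(x\in K).\tag{1}$$
Here $c\ge c_0+3$ depends only on $\beta$, and **not on $p$**. After enlarging $c$, Lemma 3.1 also gives an $\varepsilon_1^{-c}$-bi-Lipschitz map $G_1:D_1\to I^{n_1}$. We now fix $p=10c$.

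*Step 2: the limit map.* Define $G_{k+1}=(G_k\times\mathrm{id})\circ\Phi_k$. Then $G_k:D_k\to I^{n_k}$ is bi-Lipschitz with constant $\prod_{j\le k}\varepsilon_j^{-c}\le\varepsilon_k^{-2c}$, and $g_k=G_k\Lambda_k$ maps $K$ onto $I^{n_k}$.

Let $\pi_k$ denote projection onto the first $n_k$ coordinates. Since $\pi_kg_{k+1}=G_k\Phi_k'\Lambda_{k+1}$, inequality (1) gives $|\pi_kg_{k+1}-g_k|\le\varepsilon_k^{7c}$. As $n_k\to\infty$, the $g_k$ converge coordinatewise to a map $h:K\to I^{\mathbb N}$, and
$$|\pi_kh(x)-g_k(x)|\le2\varepsilon_k^{7c}\qquad(x\in K).\tag{2}$$

*Step 3: the estimates.* Suppose $|x-y|\le\varepsilon_{k+1}$. Then $|g_kx-g_ky|\le2\varepsilon_k^{8c}$, so $|\pi_khx-\pi_khy|\le\varepsilon_k$ by (2). All later coordinates have weight at most $\varepsilon_k$. Hence $\rho_w(hx,hy)\le2\varepsilon_k$.

Conversely, suppose $\rho_w(hx,hy)\le\varepsilon_{k+1}$. The first $n_k$ weights exceed $\varepsilon_k$, so
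$$|\pi_khx-\pi_khy|\le\sqrt{n_k}\,\varepsilon_{k+1}/\varepsilon_k\le\varepsilon_k^{9c}.$$
By (2), $|g_kx-g_ky|\le5\varepsilon_k^{7c}$. Therefore $|\Lambda_kx-\Lambda_ky|\le5\varepsilon_k^{5c}\le\varepsilon_k$, and $|x-y|\le7\varepsilon_k$.

Thus $h$ is injective, and by Lemma 2.1(i) both $h$ and $h^{-1}$ are Hölder with exponent $1/p^2$. Since $g_k$ is onto, (2) shows that $h(K)$ is $2\varepsilon_k$-dense in $\mathcal H_w$ for every $k$. Being compact, $h(K)$ is all of $\mathcal H_w$. ∎

Together with Lemma 2.2, this gives the classification.

**Corollary 3.6.** *Let $K,L\subset\ell_2$ be infinite-dimensional compact convex sets with polynomial widths. Then $K\approx L$ if and only if $w(K)\sim w(L)$. Moreover, $K\approx\mathcal H$ if and only if $K$ is rich.*

A quantitative form of Klee's embedding [10] transfers the result to other norms.

**Corollary 3.7.** *Let $K$ be an infinite-dimensional compact convex subset of a normed space. Suppose that for some $q\ge1$ and every $k\ge1$ there is a linear operator $T_k$, of rank and norm at most $2^{qk}$, with $\|x-T_kx\|\le2^{-k}$ on $K$. Then $K\approx\mathcal H_s$ for a polynomial weight $s$, and $K\approx\mathcal H$ if and only if $K$ is rich.*

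*In particular, every rich, compact, convex subset of $C([0,1]^d)$ whose elements have a common Lipschitz constant is bi-Hölder homeomorphic to $\mathcal H$.*

*Proof.* By John's theorem, the range of $T_k$ has a Euclidean norm between $\|\cdot\|$ and $2^{qk}\|\cdot\|$. The linear map $Jx=(2^{-(2q+1)k}T_kx)_k$ into the Hilbert sum of these ranges is $1$-Lipschitz. For $x,y\in K$ and all $k$,
$$\|x-y\|\le2^{(2q+1)k}|Jx-Jy|+2\cdot2^{-k}.$$
Hence $K\approx JK$ by Lemma 2.1(ii). The set $JK$ lies within $O(2^{-k})$ of the first $k$ summands, whose total dimension is at most $2^{qk+1}$. So it has polynomial widths, and Theorem 3.5 and Corollary 3.6 apply.

For the last assertion, let $T_k$ be multilinear interpolation on a grid whose mesh is a small multiple of $2^{-k}$. ∎

### 3.3. Sets with polynomial entropy

Polynomial entropy does not imply polynomial widths. An example is the closed convex hull of the vectors $\pm e_j/\sqrt{\log_2(j+1)}$; see [17]. Such sets are covered after multiplication by $\mathcal H$.

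We use the Johnson–Lindenstrauss lemma [8]. For $M\ge2$ points of $\ell_2$ and $\delta\in(0,1)$, it provides a linear map into $\mathbb R^m$, with $m=O(\delta^{-2}\log M)$, that multiplies their squared distances by factors in $[1-\delta,1+\delta]$.

**Theorem 3.8.** *A compact convex set $K\subset\ell_2$ satisfies $K\times\mathcal H\approx\mathcal H$ if and only if it has polynomial entropy.*

*Proof.* Necessity holds because $\mathcal H$ has polynomial entropy. For sufficiency we construct a convex model of $K\times\mathcal H$ with polynomial widths.

Assume $K\subset B$ and let $X_k\subset K$ be a $2^{-k}$-net of minimal size. Apply the Johnson–Lindenstrauss lemma to $X_k\cup\{0\}$ with $\delta=4^{-k}/3$. For some fixed integer $q\ge1$ and $m_k=2^{qk}$, we obtain linear maps $A_k$ into $\mathbb R^{m_k}$ with
$$|\langle A_ku,A_kv\rangle-\langle u,v\rangle|\le4^{-k}\qquad(u,v\in X_k).$$
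By bilinearity this holds on $\operatorname{conv}X_k$. On that set we therefore have $|A_ku|\le2$ and $|u-v|\le|A_ku-A_kv|+2\cdot2^{-k}$. Put
$$S^k=\{(x,A_ku):u\in\operatorname{conv}X_k,\ |x-u|\le2\cdot2^{-k}\},\qquad F_k(x)=S^k_x+2^{-k}B.$$
The set $S^k$ is closed and convex, with nonempty sections over $K+2^{-k}B$. By Lemma 3.2 there are bijections $\tau_{k,x}:F_k(x)\to I^{m_k}$, $x\in K$, such that $(x,y)\mapsto(x,\tau_{k,x}y)$ is $2^{ck}$-bi-Lipschitz, with $c$ independent of $k$. Moreover,
$$|x-x'|\le|y-y'|+8\cdot2^{-k}\qquad\text{for }y\in F_k(x),\ y'\in F_k(x').\tag{3}$$

In the Hilbert sum of the spaces $\mathbb R^{m_k}$, consider
$$L=\{(2^{-k}y_k)_k:\ \text{there is }x\in K\text{ with }y_k\in F_k(x)\text{ for all }k\}.$$
The graph of each $F_k$ over $K$ is compact and convex, and $F_k(x)\subset3B$. Hence $L$ is compact and convex. It lies within $3\cdot2^{-k}$ of a subspace of dimension at most $2m_k$, so it has polynomial widths.

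By (3) and Lemma 2.1(ii), the point $x$ is uniquely determined by the element of $L$ and depends on it Hölder continuously. Thus
$$(2^{-k}y_k)_k\mapsto\big(x,(\tau_{k,x}y_k)_k\big)$$
is a bijection $L\to K\times\mathcal H$, where the blocks $I^{m_k}$ are written one after another.

On $x$ together with the first $k$ blocks, this map and its inverse have Lipschitz constant $2^{O(k)}$, since those blocks occupy at most $2m_k$ coordinates. The remaining blocks have diameter $O(2^{-k})$ on both sides. Lemma 2.1(ii) gives $L\approx K\times\mathcal H$. In particular $L$ is rich and infinite-dimensional, so $L\approx\mathcal H$ by Corollary 3.6. ∎

## 4. Hölder $Z$-sets

A closed subset $A$ of a compact metric space $X$ is a *$Z$-set* if the identity is a uniform limit of continuous maps $X\to X\setminus A$. We need the following quantitative version.

**Definition 4.1.** A nonempty closed set $A\subset X$ is a *Hölder $Z$-set* if there is $q\ge1$ such that, for every sufficiently small $\varepsilon>0$, some map $f:X\to X$ satisfies
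$$d(fx,x)\le\varepsilon,\qquad\operatorname{dist}(fx,A)\ge\varepsilon^q,\qquad d(fx,fy)\le\varepsilon^{-q}d(x,y)^{1/q}$$
for all $x,y\in X$.

Bi-Hölder homeomorphisms preserve this property: conjugate the map belonging to a suitable power of $\varepsilon$, and increase $q$. For compact $Y$, the face $\{0\}\times Y$ is a Hölder $Z$-set of $[0,1]\times Y$, as the map $(t,y)\mapsto(\max\{t,\varepsilon\},y)$ shows.

The $Z$-set $A=\prod_n(1-2^{-n})I$ of $\mathcal H$ is not a Hölder $Z$-set, because $\rho(z,0)\le\varepsilon$ implies $\operatorname{dist}(z,A)\le2^{-1/(2\varepsilon)}$. So no bi-Hölder homeomorphism of $\mathcal H$ takes $A$ to a face, although $A$ is bi-Lipschitz homeomorphic to one.

We follow the outline of the classical proof [1, 21]: move the set off the faces, move it into a factor, and use Klee's graph argument [10]. The first step needs a construction that handles many faces at once with a bounded number of maps.

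For $a,b\in(-1,1)$, let $\psi_{a,b}$ be the homeomorphism of $I$ that fixes $\pm1$, sends $a$ to $b$, and is affine on $[-1,a]$ and on $[a,1]$. Its inverse is $\psi_{b,a}$, and
$$|\psi_{a,b}(t)-t|\le|a-b|,\qquad\psi_{0,b}(t)=t+b(1-|t|).$$
For $|a|,|b|\le1-\tau$, the expression $\psi_{a,b}(t)$ is $2/\tau$-Lipschitz in each of $a,b,t$. We apply it to vectors and sequences coordinatewise.

### 4.1. Moving a set off the faces

**Lemma 4.2.** *Let $0<a<b<1$ and $m\ge1$. There is a homeomorphism $R_{a,b}$ of $I^m\times I$ which, in the maximum norm, is $\operatorname{poly}(1/a,1/(b-a))$-bi-Lipschitz and changes the first component by at most $1-a$, and which maps $(\partial I^m\times I)\cup(I^m\times\{1\})$ into $bI^m\times\{1\}$.*

*Proof.* Define a homeomorphism $\omega$ of the boundary of the rectangle $[a,1]\times I$ as follows. It fixes the left side pointwise. It maps the top and right sides, in this order, affinely onto the two halves of $[a,b]\times\{1\}$. It maps the bottom side at constant speed onto the remaining arc. Extend $\omega$ by coning from the centre. Rescaling the rectangle to a square shows that $\omega$ is $\operatorname{poly}(1/(b-a))$-bi-Lipschitz.

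Let $R_{a,b}$ be the identity on $aI^m\times I$. For $|u|_\infty=1$ and $r\in[a,1]$, put $R_{a,b}(ru,t)=(r'u,t')$, where $(r',t')=\omega(r,t)$. The coordinates $(r,u)$ are $\operatorname{poly}(1/a)$-bi-Lipschitz on this region. The two definitions agree where $r=a$. Since the cube is convex, the Lipschitz bounds on the two closed pieces hold globally, and the same applies to the inverse. ∎

Put $\partial_m=\{z\in\mathcal H:\max_{n\le m}|z_n|=1\}$.

**Lemma 4.3.** *Let $A\subset\mathcal H$ and $0<\eta\le\mu\le\delta\le1$. Suppose that $f:\mathcal H\to\mathcal H$ moves points by at most $\delta$, that $\operatorname{dist}(f(\mathcal H),A)\ge\mu$, and that $\rho(z,z')\le\eta$ implies $\rho(fz,fz')\le\mu/16$. Put $m=\lceil32/\mu\rceil$. Then some $\operatorname{poly}(1/\eta)$-bi-Lipschitz homeomorphism $g$ of $\mathcal H$ moves points by at most $2\delta$ and satisfies $\operatorname{dist}(g(\partial_m),A)\ge\mu/2$.*

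*Proof.* Put $\tau=\mu/16\ge2/m$ and $\sigma=\tau^2/4$. For $a\in I^m$ write $(a,0)$ for its extension by zeros, and define
$$\varphi_n(a)=(1-\tau)\inf_{a'\in I^m}\Big(f_n(a',0)+\tfrac2\eta|a-a'|_\infty\Big),\qquad n\le m.$$
Then $\varphi:I^m\to(1-\tau)I^m$ is $2/\eta$-Lipschitz in the maximum norm. Only points with $|a-a'|_\infty\le\eta$ matter in the infimum, so
$$|\varphi_n(a)-f_n(a,0)|\le2n\tau,\qquad|\varphi_n(a)-a_n|\le n(\delta+2\tau).\tag{4}$$

Write the first $2m+1$ coordinates of a point as $(x,t,y)\in I^m\times I\times I^m$. Let $\kappa$ denote coordinatewise truncation to $[-1+\tau,1-\tau]$. The map $g$ leaves the other coordinates unchanged and performs four operations in succession:

1. Apply $R_{1-2\tau,1-\tau}$ to $(x,t)$.
2. Apply $R_{\sigma/2,\sigma}$ to $(y,t)$.
3. Replace $y$ by $\psi_{0,\kappa(x)}(y)$.
4. Replace $x$ by $\psi_{a,\varphi(a)}(x)$, where $a=\kappa(y)$.

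Each operation is a $\operatorname{poly}(1/\eta)$-bi-Lipschitz bijection in the maximum norm. On these coordinates, that norm and $\rho$ differ by a factor of at most $2m+1$. Hence $g$ has the required bi-Lipschitz bound.

By (4), the total $\rho$-displacement of $x$ is at most $\delta+4\tau$. That of $(t,y)$ is at most $2/m$. So $g$ moves points by at most $2\delta$.

Now start with $z\in\partial_m$. After the first operation, $|x|_\infty\le1-\tau$ and $t=1$. After the second, also $|y|_\infty\le\sigma$. After the third, $|y-x|_\infty\le2\sigma$, and thus $|a-x|_\infty\le2\sigma$. The fourth puts $x$ within $4\sigma/\tau=\tau$ of $\varphi(a)$ in the maximum norm. By (4), $\rho(g(z),f(a,0))\le3\tau\le\mu/2$, which proves the last assertion. ∎

**Lemma 4.4.** *For every Hölder $Z$-set $A\subset\mathcal H$ there is a bi-Hölder homeomorphism of $\mathcal H$ taking $A$ into $\prod_n\frac1{4n}I$.*

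*Proof.* Let $q$ be as in Definition 4.1. Take $\varepsilon_1$ small and $\varepsilon_{k+1}=\varepsilon_k^{10c}$, where $c$ is specified below and depends only on $q$. Starting from $h_0=\mathrm{id}$, we construct $\varepsilon_k^{-c}$-bi-Lipschitz homeomorphisms $h_k$ of $\mathcal H$ and integers $m_k\ge1/\varepsilon_k$ with
$$\sup_z\rho(h_kz,h_{k-1}z)\le2\varepsilon_k^{1/2},\qquad\operatorname{dist}(h_k(A),\partial_{m_k})\ge\varepsilon_k^c.\tag{5}$$

Suppose $h_{k-1}$ has been constructed and write $\varepsilon=\varepsilon_k$. Then $h_{k-1}$ is $\varepsilon^{-1/2}$-bi-Lipschitz. Take $f$ from Definition 4.1 and put $f'=h_{k-1}fh_{k-1}^{-1}$. This map satisfies $\rho(f'z,f'z')\le\varepsilon^{-q-1}\rho(z,z')^{1/q}$. Lemma 4.3 applies to $f'$ and $h_{k-1}(A)$ with
$$\delta=\varepsilon^{1/2},\qquad\mu=\varepsilon^{q+1},\qquad\eta=(\mu^2/16)^q.$$
It gives $m_k$ and an $\varepsilon^{-c_1}$-bi-Lipschitz map $g$, where $c_1$ depends only on $q$. With $c=c_1+q+2$, the map $h_k=g^{-1}h_{k-1}$ has the required properties.

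The $h_k$ converge uniformly to a surjection $h$ with $\rho(hz,h_kz)\le4\varepsilon_k^{5c}$. If $\rho(z,z')\le\varepsilon_{k+1}$, then $\rho(hz,hz')\le9\varepsilon_k^{5c}$. If $\rho(hz,hz')\le\varepsilon_{k+1}$, then $\rho(z,z')\le9\varepsilon_k^{4c}$. By Lemma 2.1(i), $h$ is bi-Hölder.

By (5), $\operatorname{dist}(h(A),\partial_{m_k})\ge\varepsilon_k^c/2$. Given $n$, the least $k$ with $n\le1/\varepsilon_k$ satisfies $\varepsilon_k\ge\varepsilon_1n^{-10c}$. Hence, with $\gamma=10c^2$,
$$|z_n|\le1-\mu_n\quad\text{for }z\in h(A),\qquad\mu_n=\tfrac12\varepsilon_1^cn^{-\gamma}.$$

In coordinate $n$, now apply the increasing homeomorphism of $I$ that maps $(1-\mu_n)I$ linearly onto $\frac1{4n}I$ and is affine on the two remaining intervals. It is $O(n^\gamma)$-bi-Lipschitz. Since
$$\tfrac1n\min\{1,n^\gamma t\}\le(t/n)^{1/(\gamma+1)}\qquad(t\ge0),$$
the product of these maps is bi-Hölder on $\mathcal H$. ∎

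### 4.2. Unknotting

Splitting the coordinates into odd and even ones identifies $\mathcal H$ with $\mathcal H\times\mathcal H$ by a $2$-bi-Lipschitz map. For a Hölder map $G:\mathcal H\to\frac12\mathcal H$, the shears
$$\Sigma_G(x,y)=\big(x,\psi_{0,G(x)}(y)\big),\qquad\Sigma'_G(x,y)=\big(\psi_{0,G(y)}(x),y\big)$$
are bi-Hölder homeomorphisms of $\mathcal H\times\mathcal H$.

Every Hölder map $G$ from a subset of $\mathcal H$ into $\frac12\mathcal H$ has a Hölder extension $\mathcal H\to\frac12\mathcal H$. Indeed, McShane's formula [2] extends each real function $G_n/n$ with the same constant and exponent, and we then truncate $G_n$ to $\frac12I$.

**Lemma 4.5.** *For every Hölder $Z$-set $A\subset\mathcal H$ there is a bi-Hölder homeomorphism $\mathcal H\to\mathcal H\times\mathcal H$ taking $A$ into $\{0\}\times\frac12\mathcal H$.*

*Proof.* By Lemma 4.4 we may assume that $A\subset\mathcal H\times\mathcal H$ and that $|x_n|,|y_n|\le\frac1{4n}$ on $A$. For $2^j\le n<2^{j+1}$ put $\nu(n)=n-2^j+1$. Let $G_0(x)_n$ be $x_{\nu(n)}$ truncated to $\frac12I$. Since $\nu(n)\le n$, the map $G_0$ is $1$-Lipschitz. Every $(x,y)\in\Sigma_{G_0}(A)$ satisfies
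$$|y_n|\le\tfrac12,\qquad|y_n-x_{\nu(n)}|\le\tfrac1{2n}.$$

Take two such points $(x,y)$ and $(x',y')$, and let $j\ge0$. For $i\le2^j$, the index $n=2^j+i-1$ gives
$$|x_i-x_i'|\le n\rho(y,y')+1/n.$$
For $i>2^j$ we have $|x_i-x_i'|/i\le2^{-j}$. Hence $\rho(x,x')\le2^{j+1}\rho(y,y')+2^{-j}$ for every $j$.

Thus $x=G(y)$ on $\Sigma_{G_0}(A)$ for a Hölder map $G$ with values in $\frac12\mathcal H$. Extend $G$ to $\mathcal H$. Then $(\Sigma_G')^{-1}\Sigma_{G_0}$ takes $A$ into $\{0\}\times\frac12\mathcal H$. ∎

**Theorem 4.6.** *Every bi-Hölder homeomorphism between two Hölder $Z$-sets of $\mathcal H$ extends to a bi-Hölder homeomorphism of $\mathcal H$.*

*Proof.* Apply Lemma 4.5 to the two sets separately, exchanging the factors for the first. We may then assume that the given map is $(a,0)\mapsto(0,\varphi(a))$, where $\varphi$ is a bi-Hölder homeomorphism between subsets of $\frac12\mathcal H$. Extend $\varphi$ and $\varphi^{-1}$ to Hölder maps $G,G':\mathcal H\to\frac12\mathcal H$. Then
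$$\Sigma_G(a,0)=(a,\varphi(a))=\Sigma'_{G'}(0,\varphi(a)),$$
so $(\Sigma'_{G'})^{-1}\Sigma_G$ is an extension. ∎

**Theorem 4.7.** *For compact metric spaces $A_1\subset\dots\subset A_n$ the following are equivalent.*

*(i) There is a bi-Hölder homeomorphism $h:[0,1]^{n-1}\times\mathcal H\to A_n$ with*
$$h(\{0\}^{n-i}\times[0,1]^{i-1}\times\mathcal H)=A_i\qquad(1\le i\le n).$$

*(ii) $A_i\approx\mathcal H$ for all $i$, and $A_{i-1}$ is a Hölder $Z$-set of $A_i$ for all $i\ge2$.*

*Proof.* Each $[0,1]^j\times\mathcal H$ is bi-Lipschitz homeomorphic to $\mathcal H$, and faces are Hölder $Z$-sets. So (i) implies (ii).

The converse follows by induction on $n$. The homeomorphism for $A_1\subset\dots\subset A_{n-1}$ maps a Hölder $Z$-set of $[0,1]^{n-1}\times\mathcal H$, namely its first face, onto a Hölder $Z$-set of $A_n$. Both ambient spaces are bi-Hölder homeomorphic to $\mathcal H$, so Theorem 4.6 extends it. ∎

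## 5. Families of copulas and quasi-copulas, and related spaces

We refer to [6] for background. The families $\mathcal C_d$ and $\mathcal Q_d$ of $d$-dimensional copulas and quasi-copulas, $d\ge2$, carry the uniform metric $d_\infty$. As usual, $M$, $\Pi$ and $W$ denote the minimum, the product and the lower Fréchet–Hoeffding bound. A hat restricts a family to its exchangeable members. We consider the following families from [5].

- $\mathcal C_d^\Pi$ consists of the copulas whose $(d-1)$-dimensional marginals are all product measures.
- $\mathcal C_2^{sc}$, the Schur-concave family, is defined by $C(x,y)\le C(\lambda x+(1-\lambda)y,(1-\lambda)x+\lambda y)$ for all $x,y,\lambda\in[0,1]$. Requiring this only for $\lambda=\frac12$ defines $\mathcal C_2^{wsc}$.
- $\mathcal D$ is the set of diagonals $t\mapsto C(t,t)$ of bivariate copulas. For $\delta\in\mathcal D$ other than the identity, $\mathcal C_2^\delta$ and $\mathcal Q_2^\delta$ are the copulas and quasi-copulas with diagonal $\delta$.
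- $\mathcal C_2^{diag}$ consists of the copulas $E_\delta(x,y)=\min\{x,y,\frac12(\delta(x)+\delta(y))\}$ with $\delta\in\mathcal D$.
- $\mathcal C_2^{ev}$ consists of the extreme-value copulas $C_A(x,y)=(xy)^{A(\log x/\log xy)}$. Here $A$ ranges over the set $\mathcal A$ of convex functions on $[0,1]$ with $\max\{t,1-t\}\le A(t)\le1$.

### 5.1. The Hölder type of the families

**Theorem 5.1.** *For every $d\ge2$ and every $\delta\in\mathcal D$ other than the identity, each of the families*
$$\mathcal Q_d,\ \hat{\mathcal Q}_d,\ \mathcal C_d,\ \hat{\mathcal C}_d,\ \mathcal C_d^\Pi,\ \hat{\mathcal C}_d^\Pi,\ \mathcal C_2^{wsc},\ \hat{\mathcal C}_2^{wsc},\ \mathcal C_2^{sc},\ \mathcal Q_2^\delta,\ \mathcal C_2^\delta,\ \mathcal C_2^{diag},\ \mathcal C_2^{ev}$$
*is bi-Hölder homeomorphic to $\mathcal H$.*

*Proof.* All but the last two are compact convex families of uniformly Lipschitz functions. By Corollary 3.7 it suffices to show that they are rich. This holds if, for some $c,q>0$ and every $n$, the family contains $2^n$ elements at mutual distances at least $cn^{-q}$.

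Let $\varphi_j$ be the tent function with slopes $\pm1$ and support $[\frac{j-1}n,\frac jn]$. For $\sigma\in\{0,1\}^n$ put
$$C_\sigma(\mathbf u)=\Pi(\mathbf u)+\sum_{j=1}^n\sigma_j\prod_{i=1}^d\varphi_j(u_i).$$
Its density takes values in $\{0,1,2\}$, and the sum vanishes when some $u_i\in\{0,1\}$. So $C_\sigma\in\hat{\mathcal C}_d^\Pi$. These copulas are $(2n)^{-d}$ apart, which settles the first six families.

If $C\in\hat{\mathcal C}_2$, then $\frac12(M+C)\in\mathcal C_2^{sc}$, as observed in [5]. Indeed, moving $(x,y)$ with $x<y$ in the direction $(1,-1)$ increases $M$ at rate $1$ and decreases $C$ at rate at most $1$. This settles the next three families.

Next fix $C_0\in\mathcal C_2^\delta$ and $t_0$ with $m=t_0-\delta(t_0)>0$. The measure of $C_0$ gives mass $m$ to $R=[0,t_0]\times(t_0,1]$. Let $F_1,F_2$ be the continuous marginal distribution functions of its normalized restriction to $R$. For $C\in\mathcal C_2$, replace this restriction by the measure with distribution function $mC(F_1,F_2)$. This preserves the marginals. It also preserves the diagonal, since $[0,t]^2\cap R$ is empty or equals $[0,t_0]\times(t_0,t]$. The resulting map $\mathcal C_2\to\mathcal C_2^\delta$ multiplies distances by $m$, so $\mathcal C_2^\delta$ and $\mathcal Q_2^\delta$ are rich.

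For the last two families we use their convex parameter sets. The diagonals of the bivariate $C_\sigma$ show that $\mathcal D$ is rich, so $\mathcal D\approx\mathcal H$. The map $\delta\mapsto E_\delta$ is an isometry.

Finally, choose a nonzero smooth $\chi$ with compact support in $(0,1)$ and $|\chi''|\le1$. The functions
$$1-t+t^2+n^{-2}\sum_{j=1}^n\sigma_j\chi(nt-j+1)$$
belong to $\mathcal A$, so $\mathcal A$ is rich and $\mathcal A\approx\mathcal H$. The map $A\mapsto C_A$ is $1$-Lipschitz, because $z^a|\log z|\le1$ for $z\in(0,1]$ and $a\ge\frac12$. Its inverse is Lipschitz because $A(t)=-\log C_A(e^{-t},e^{t-1})$ and the argument of the logarithm is at least $1/e$. ∎

### 5.2. The position of one family in another

**Theorem 5.2.** *Each of the following chains admits a bi-Hölder homeomorphism as in Theorem 4.7(i):*

*(a) $\hat{\mathcal C}_d\subset\mathcal C_d\subset\mathcal Q_d$ for $d\ge2$, and $\hat{\mathcal C}_d^\Pi\subset\hat{\mathcal C}_d\subset\mathcal C_d\subset\mathcal Q_d$ for $d\ge3$;*

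*(b) $\mathcal C_2^{sc}\subset\hat{\mathcal C}_2^{wsc}\subset\mathcal C_2^{wsc}\subset\mathcal C_2$;*

*(c) $\mathcal F\subset\mathcal C_2$, where $\mathcal F$ is $\mathcal C_2^{ev}$, $\mathcal C_2^{diag}$, or $\mathcal C_2^\delta$ with $\delta$ other than the identity.*

*Proof.* By Theorems 4.7 and 5.1, it suffices to show that each family is a Hölder $Z$-set of the next. Following [5], we use ordinal sums. For $R$ in the larger family and $b\in[\frac12,1)$ put
$$f_b(C)(\mathbf u)=\begin{cases}b\,C\big(\frac{\min\{u_1,b\}}b,\dots,\frac{\min\{u_d,b\}}b\big),&\min_iu_i\le b,\\[1mm] b+(1-b)\,R\big(\frac{u_1-b}{1-b},\dots,\frac{u_d-b}{1-b}\big),&\min_iu_i\ge b.\end{cases}$$
We use two facts from [5, Sections 2 and 3.7]. Ordinal sums preserve the properties of being a quasi-copula, a copula, exchangeable, or weakly Schur-concave. Also, the inclusions in (b) are strict.

The map $f_b$ is $1$-Lipschitz. Since quasi-copulas are $1$-Lipschitz in each variable, it moves points by at most $(d+1)(1-b)$. It remains to choose $R$ so that the image of $f_b$ has distance at least $c(1-b)$ from the smaller family, with $c>0$ independent of $b$.

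Consider first an inclusion in (a) or (b) other than $\hat{\mathcal C}_d^\Pi\subset\hat{\mathcal C}_d$. The smaller family is cut out of the larger by finite linear inequalities $\sum_ja_jC(\mathbf u_j)\ge0$ with $\sum_ja_j=0$. This system of inequalities is closed under the substitution $\mathbf u\mapsto b\mathbf 1+(1-b)\mathbf u$. Choose $R$ violating one of them by $\gamma>0$. Then $f_b(C)$ violates the substituted inequality by $(1-b)\gamma$, so we may take $c=\gamma/\sum_j|a_j|$.

For $\hat{\mathcal C}_d^\Pi$ with $d\ge3$, take $R=M$. At $(b,\dots,b)$ the value of $f_b(C)$ is $b$, whereas every member of the family has value at most $b^2$.

Put $b'=(1+b)/2$. For $\mathcal C_2^\delta$, the choices $R=W$ and $R=M$ give the values $b$ and $b'$ at $(b',b')$. For each $b$, one of these differs from $\delta(b')$ by at least $(1-b)/4$.

For $\mathcal C_2^{diag}$, take $R=\Pi$. The expression $C(x,y)-\min\{x,y,\frac12(C(x,x)+C(y,y))\}$ is $2$-Lipschitz in $C$ and vanishes on the family. For $f_b(C)$ it equals $-(1-b)/18$ at $b\mathbf 1+(1-b)(\frac13,\frac23)$.

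For $\mathcal C_2^{ev}$, take $R=W$, so that the diagonal of $f_b(C)$ equals $b$ at both $b$ and $b'$. Suppose an extreme-value copula with diagonal $\delta$ were within $(1-b)/10$ of $f_b(C)$. Then $\delta(b)\ge\frac9{10}b$ and $\delta(b')-\delta(b)\le\frac15(1-b)$. But $\delta(t)/t=t^{2A(1/2)-1}$ is non-decreasing, so $\delta(b')-\delta(b)\ge\frac9{20}(1-b)$, a contradiction. ∎

**Remark 5.3.** The families in Theorem 5.1 are not all bi-Lipschitz equivalent. Bronshtein's bound for convex Lipschitz functions [3] gives $\log N(\mathcal C_2^{ev},\varepsilon)=O(\varepsilon^{-1/2})$. On the other hand, ordinal sums of $n$ equal blocks, each $M$ or $W$, give $2^n$ bivariate copulas that are $1/(2n)$ apart. Hence every Hölder surjection $\mathcal C_2^{ev}\to\mathcal C_2$ has exponent at most $\frac12$.

The metric on the cube also matters. The metric $\sum_n2^{-n}|x_n-y_n|$ used in [5] is bi-Hölder equivalent to $\rho_s$ with $s_n=2^{-n}$. By Lemma 2.2, none of the families in Theorem 5.1 is bi-Hölder homeomorphic to the cube with that metric.

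### 5.3. Probability measures and convex sets

The second assertion below is a Hölder version of a theorem of Nadler, Quinn and Stavrakas [16].

**Theorem 5.4.** *For $d\ge1$ and $1\le p<\infty$, the space of probability measures on $[0,1]^d$ with the Wasserstein metric $W_p$ is bi-Hölder homeomorphic to $\mathcal H$. For $d\ge2$, so is the space of nonempty compact convex subsets of $[0,1]^d$ with the Hausdorff metric.*

*Proof.* Constants may depend on $d$ and $p$. Since $W_1\le W_p\le cW_1^{1/p}$, we may take $p=1$. The functions
$$F_\mu(\mathbf u)=\int\prod_i(u_i-x_i)_+\,d\mu(\mathbf x),\qquad\mathbf u\in[-1,2]^d,$$
have a common Lipschitz constant, and $\mu\mapsto F_\mu$ is affine and Lipschitz. For smooth $\varphi$ with compact support in $(-1,2)^d$ we have $\int\varphi\,d\mu=\int F_\mu\,\partial_1^2\cdots\partial_d^2\varphi$. Cutting off and mollifying the test functions in the dual formula for $W_1$ gives
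$$W_1(\mu,\nu)\le c\big(\eta+\eta^{-2d}\|F_\mu-F_\nu\|_\infty\big)$$
for all small $\eta$. So $\mu\mapsto F_\mu$ is bi-Hölder. The uniform distributions on the sets $\{(j-\sigma_j/2)/n:1\le j\le n\}$, $\sigma\in\{0,1\}^n$, placed on an edge of the cube, are at least $1/(2n^2)$ apart. Hence the space is rich and Corollary 3.7 applies.

Support functions restricted to $I^d$ map the second space, by a bi-Lipschitz map, onto a compact convex family of uniformly Lipschitz functions. Inscribe a regular $2n$-gon in a fixed circle in the cube. Take the convex hulls of all even-numbered vertices together with an arbitrary set of odd-numbered ones. These $2^n$ polygons are at least $cn^{-2}$ apart, and Corollary 3.7 applies again. ∎

## 6. Conclusions

Infinite-dimensional compact convex subsets of $\ell_2$ with polynomially decaying widths are classified, up to bi-Hölder homeomorphism, by the logarithmic order of their widths. The rich ones all have the type of $\mathcal H$, and in $\mathcal H$ the position of a Hölder $Z$-set is determined by its own Hölder type. The families in Theorem 5.1 therefore have the same size in a quantitative sense, and the inclusions in Theorem 5.2 are inclusions of faces in bi-Hölder coordinates.

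We leave two questions open. Our exponents are small, and we do not know the optimal ones for any of the families of copulas. We also do not know whether the factor $\mathcal H$ in Theorem 3.8 can be dropped for rich sets whose entropy is polynomial but whose widths are not.

## References

[1] R. D. Anderson, On topological infinite deficiency, *Michigan Math. J.* 14 (1967), 365–383.

[2] Y. Benyamini, J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., 2000.

[3] E. M. Bronshtein, ε-entropy of convex sets and functions, *Siberian Math. J.* 17 (1976), 393–398.

[4] M. Brown, Some applications of an approximation theorem for inverse limits, *Proc. Amer. Math. Soc.* 11 (1960), 478–483.

[5] F. Durante, J. Fernández Sánchez, W. Trutschnig, On families of copulas and quasi-copulas homeomorphic to the Hilbert cube and related results, arXiv:2610.35912.

[6] F. Durante, C. Sempi, *Principles of Copula Theory*, CRC Press, 2016.

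[7] A. Hohti, On Lipschitz homogeneity of the Hilbert cube, *Trans. Amer. Math. Soc.* 291 (1985), 75–86.

[8] W. B. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* 26 (1984), 189–206.

[9] O.-H. Keller, Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum, *Math. Ann.* 105 (1931), 748–758.

[10] V. L. Klee, Some topological properties of convex sets, *Trans. Amer. Math. Soc.* 78 (1955), 30–45.

[11] B. Kloeckner, A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces, arXiv:1105.0360.

[12] D. Liu, Z. Yang, The topological structures of the spaces of copulas and subcopulas, *Fuzzy Sets and Systems* (2023).

[13] R. Medina, Compact Hölder retractions and nearest point maps, arXiv:2205.12708.

[14] M. Mendel, A. Naor, Metric cotype, *Ann. of Math.* 168 (2008), 247–298.

[15] B. S. Mityagin, G. M. Henkin, Inequalities between $n$-diameters (in Russian), *Proc. Seminar on Functional Analysis* 7, Voronezh, 1963.

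[16] S. B. Nadler, J. Quinn, N. M. Stavrakas, Hyperspaces of compact convex sets, *Pacific J. Math.* 83 (1979), 441–462.

[17] G. Petrova, P. Wojtaszczyk, Lipschitz widths, arXiv:2111.01341.

[18] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge Univ. Press, 2014.

[19] W. Trutschnig, M. Úbeda-Flores, The closed convex hull of all associative copulas is a Z-set in the family of all bivariate Schur concave copulas, and related results, arXiv:2610.33646.

[20] J. Väisälä, Lipschitz homeomorphisms of the Hilbert cube, *Topology Appl.* 11 (1980), 103–110.

[21] J. van Mill, *Infinite-Dimensional Topology: Prerequisites and Introduction*, North-Holland, 1989.
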